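# Accumulation sets of maximum entropy matrices subject to linear restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ linear conditions $\operatorname{tr}(A_jX)=b_j$ that have a solution $X\ge 0$, where the span of the $A_j$ contains a positive definite matrix. Let $\Phi$ be the set of limits of the positive definite maximum entropy solutions for data tending to $b$. We show that $\Phi$ is homeomorphic to a compact connected polyhedron. For each $n\ge4$, with no restriction on the size of the matrices, the polyhedra that occur are exactly those of dimension at most $n-2$, except the graphs without a bridge. Thus four conditions can produce any compact connected surface, while no number of conditions produces a circle. For $n=3$ with prescribed trace, the possibilities are a point, an arc and a tripod.

*Key words:* maximum entropy, positive semidefinite matrices, closure of a Gibbs family, universality

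*AMS subject classifications:* Primary 15B48; Secondary 15A16, 90C22, 14P10, 81P16

## Introduction

Let $A_1,\dots,A_n$ be linearly independent selfadjoint $l\times l$ matrices, real or complex, and let $L$ be their real span. We are concerned with the solutions $X\ge0$ of
$$\operatorname{tr}(A_jX)=b_j\qquad(j=1,\dots,n).\tag{1}$$
Ambrozie [1] studied this system through the convex function
$$V(x)=\operatorname{tr}e^{A_x}-\sum_j b_jx_j,\qquad A_x=\sum_jx_jA_j .$$
The gradient $V'(x)$ is the residual of $e^{A_x}$ in (1). Among the nonnegative matrices with that residual, $e^{A_x}$ maximizes the entropy $H(X)=\operatorname{tr}(X-X\ln X)$. (Our $X$ is $e$ times the unknown of [1].) If (1) has a positive definite solution, then $V$ has a critical point, which gives the maximum entropy solution $X_*$.

When all solutions are singular there is no critical point. Theorem 3 of [1] then obtains solutions as accumulation points of solutions of perturbed systems, assuming that $L$ contains a positive definite matrix. The numerical procedure of [1] also solves a perturbed system, since it stops when the gradient is small. One may therefore ask what the solutions reached through small gradients look like, taken together. They form the set
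$$\Phi=\Big\{\lim_{\nu\to\infty} e^{A_{x^\nu}}\ :\ V'(x^\nu)\to0\text{ and the limit exists}\Big\}.\tag{2}$$
*Which spaces occur as $\Phi$?*

Earlier work is mainly about whether $\Phi$ is a single point, that is, whether $X_*$ is continuous at $b$; see [8, Section 4]. It is set in the case of prescribed trace, $I\in L$. Wichmann [14] showed that $X_*\in\Phi$. If the $A_j$ commute, then $\Phi=\{X_*\}$ [8, Section 3]. Weis and Knauf [13] discovered that this fails in general, with a $3\times3$ example where $\Phi$ is a segment. Continuity was characterized by an openness property in [10], and for $n=3$ by eigenvalue functions in [12]. Further conditions and examples are in [3, 8]. We know of no earlier study of the possible topological types of $\Phi$.

We determine these types for every $n\neq3$, and also for $n=3$ when $I\in L$. For $n\ge4$ there is only one obstruction beyond compactness, connectedness, triangulability and a dimension bound, and it concerns graphs.

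Several tools are borrowed. The operation $\star$ below is a form of the product of density matrices in [9]. Lemma 5 is facial reduction [2], applied to Gibbs families as in [11]. Producing a prescribed effective matrix at high order of perturbation theory is the idea of the perturbation gadgets of [5, 7]. Proposition 10 is an exact version of that idea. Exactness is needed here, because arbitrarily small error terms can change $\Phi$.

## Main results

We call the system (1) *admissible* if it has a solution $X\ge0$ and $L$ contains a positive definite matrix. A *polyhedron* is the space of a nonempty finite simplicial complex, and a *graph* is a polyhedron of dimension exactly one. A *bridge* of a connected graph is an edge such that removing its interior disconnects the graph. A bridge exists if and only if some point with a neighbourhood homeomorphic to $\mathbb R$ disconnects the graph, so this is a topological property. A *tripod* consists of three arcs joined at a common end.

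**1 Theorem** *If (1) is admissible, then $\Phi$ is homeomorphic to a connected polyhedron. Either $\Phi$ is a point or $1\le\dim\Phi\le n-2$. If $\dim\Phi=1$, then $\Phi$ has a bridge.*

**2 Theorem** *Let $n\ge4$ and let $\Gamma$ be a connected polyhedron of dimension at most $n-2$. If $\Gamma$ is a graph, assume that it has a bridge. Then for some $l$ there is an admissible system of $n$ equations, with real symmetric $A_j$ and $I\in L$, such that $\Phi$ is homeomorphic to $\Gamma$.*

**3 Theorem** *If (1) is admissible, $n=3$ and $I\in L$, then $\Phi$ is a point, an arc or a tripod. All three occur.*

We begin with the facts needed for Theorem 1. Up to the end of its proof, (1) is admissible and $b\ne0$. (If $b=0$, then $\Phi=\{0\}$.)

Set $\pi(X)=(\operatorname{tr}(A_jX))_{j=1}^n$ and $\mathcal E=\{e^A:A\in L\}$, so that $\Phi=\overline{\mathcal E}\cap\pi^{-1}(b)$. By admissibility, a set of nonnegative matrices with bounded image under $\pi$ is bounded. We use the following results from [1, Proposition 1, Theorem 2, Lemma 7].

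* The function $A\mapsto\operatorname{tr}e^A$ is strictly convex on selfadjoint matrices, with gradient $e^A$.
* The map $\pi$ is a homeomorphism of $\mathcal E$ onto the open convex set $\Omega=\pi(\{X>0\})$. For $b\in\Omega$, the function $V$ tends to $+\infty$ at infinity.
* Each $X\in\mathcal E$ is the unique maximizer of $H$ among the $Z\ge0$ with $\pi(Z)=\pi(X)$.

For a subspace $Q$, let $B_Q$ denote the compression of a matrix $B$ to $Q$, and let $L_Q=\{B_Q:B\in L\}$. For a selfadjoint operator $T$ on $Q$, set $E_Q(T)=e^T\oplus0$. Every $X\ge0$ has this form in exactly one way. For selfadjoint $B$ define
$$E_Q(T)\star B=E_Q(T+B_Q).$$
The function $R_c(x)=(c-\ln x)^{-1}$, with $R_c(0)=0$, is a homeomorphism of $[0,e^c)$ onto $[0,\infty)$. By functional calculus it gives a homeomorphism of $\{X\ge0:\|X\|<e^c\}$ onto the cone of nonnegative matrices.

**4 Lemma** *The map $(X,B)\mapsto X\star B$ is continuous. The set $\overline{\mathcal E}$ is invariant under $X\mapsto X\star B$ for $B\in L$, and under $X\mapsto X^t$ for $t>0$.*

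*Proof* Let $X$ and $B$ range over bounded sets, and choose $c$ so that always $\|X\|\le e^{c-\|B\|-1}$. Then $\|BR_c(X)\|<1$, and the Neumann series gives
$$R_c(X\star B)=R_c(X)\,(I-BR_c(X))^{-1}.\tag{3}$$
This proves continuity. Both maps in the second assertion are continuous and preserve $\mathcal E$. ∎

The nonnegative solutions of (1) form a convex set. Hence one of them has a range $P$ containing the ranges of all the others. Let $F$ be the set of solutions with range exactly $P$, and let $\Pi$ be the orthogonal projection onto $P$.

**5 Lemma** *If $E_Q(T)\in\overline{\mathcal E}$ and $Q\supset P$, then $E_P(T_P)\in\overline{\mathcal E}$.*

*Proof* Suppose $Q\ne P$. The affine space of selfadjoint operators on $Q$ satisfying (1) misses the open cone of positive definite operators on $Q$. By separation, there is a nonzero $N\ge0$ on $Q$ with $\operatorname{tr}(NZ)\le0$ for all $Z$ in that affine space. This functional must be constant there, so $N\in L_Q$. Taking $Z\in F$ shows that $Q'=\ker N$ contains $P$.

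As $t\to\infty$ we have $E_Q(-tN)\to E_{Q'}(0)$. By Lemma 4, the matrices $E_Q(T-tN)$ belong to $\overline{\mathcal E}$ and tend to $E_{Q'}(T_{Q'})$. Since $\dim Q'<\dim Q$, induction finishes the proof. ∎

Let $L_P^\perp$ be the orthogonal complement of $L_P$ among the selfadjoint operators on $P$, for the trace inner product. Set
$$K=\{T\in L_P^\perp: E_P(T)\in\overline{\mathcal E}\}.$$
By Lemma 4, $K$ is a closed cone, not necessarily convex, and $E_P(S)\in\overline{\mathcal E}$ if and only if $S\in L_P+K$. Lemma 5, applied to the identity matrix, gives $0\in K$.

**6 Lemma** *The map sending $E_P(S)\in F$ to the component of $S$ in $L_P^\perp$ is a homeomorphism of $F$ onto $L_P^\perp$. It takes $X_*$ to $0$, and takes the open subset $\Phi\cap F$ of $\Phi$ onto $K$.*

*Proof* Fix $Z\in F$ and $T\in L_P^\perp$. The function $B\mapsto\operatorname{tr}e^{T+B}-\operatorname{tr}(BZ)$ on $L_P$ is strictly convex. It tends to $+\infty$ at infinity, by the inequality $\operatorname{tr}e^{T+B}\ge e^{-\|T\|}\operatorname{tr}e^B$ and the results of [1] applied on $P$. So it has exactly one critical point. In other words, exactly one $B\in L_P$ makes $E_P(T+B)$ a solution. For $T=0$ this solution is $X_*$, again by [1].

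Our map is therefore a continuous bijection. Since $F$ is open in an affine space parallel to $L_P^\perp$, it is a homeomorphism by invariance of domain. The last assertion follows from the definition of $K$. ∎

The next two lemmas are responsible for the bridge.

**7 Lemma** *The lines spanned by the nonzero elements of $K$ form a connected subset of the projective space of $L_P^\perp$.*

*Proof* Write $[T]$ for the line spanned by $T\neq0$, and $[K]$ for the compact set in question.

*Step 1.* For $X\ge0$ close to $\Pi$, let $\Pi_X$ be the spectral projection of $X$ for the eigenvalues close to $1$. Let $U_X=\Pi_X\big((\Pi_X)_P\big)^{-1/2}$, an isometry of $P$ onto the range of $\Pi_X$. Set $\theta(X)=\ln(U_X^*XU_X)$.

Put $R=R_2(X)$. Then $\Pi_X$ is the spectral projection of $R$ for the eigenvalues close to $1/2$, and $\theta(X)=2I-(U_X^*RU_X)^{-1}$. This expression is real analytic in $R$ on a full neighbourhood of $\Pi/2$ in the selfadjoint matrices. By (3), $\theta(X\star B)$ is analytic in $(R,B)$ for small $B$. Moreover $\theta(\Pi\star B)=B_P$.

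Choose a subspace $L_1\subset L$ which compression maps isomorphically onto $L_P$. The implicit function theorem gives a unique small $B(X)\in L_1$, analytic in $R$, such that
$$\psi(X):=\theta(X\star B(X))\in L_P^\perp .$$
The map $\psi$ is continuous near $\Pi$, and $A\mapsto\psi(e^A)$ is analytic where it is defined. For small $T\in L_P^\perp$ we have $B(E_P(T))=0$ and $\psi(E_P(T))=T$.

*Step 2.* Let $X_\nu\in\mathcal E$ tend to $\Pi$, with $\psi(X_\nu)\ne0$ and $\psi(X_\nu)/\|\psi(X_\nu)\|\to T$. We claim that $T\in K$. The matrices $Y_\nu=X_\nu\star B(X_\nu)$ lie in $\mathcal E$ and tend to $\Pi$. With $t_\nu=1/\|\psi(X_\nu)\|\to\infty$ we get
$$Y_\nu^{t_\nu}=U_{Y_\nu}e^{t_\nu\psi(X_\nu)}U_{Y_\nu}^*+\big(Y_\nu(I-\Pi_{Y_\nu})\big)^{t_\nu}\longrightarrow E_P(T),$$
which proves the claim.

*Step 3.* Consider the convex, relatively open sets
$$W_\varepsilon=\{X\ge0:\ |\pi(X)-\pi(\Pi)|<\varepsilon,\ H(X)>H(\Pi)-\varepsilon\}.$$
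They form a base of neighbourhoods of $\Pi$ in the nonnegative cone. By compactness, it suffices to check that $Z\ge0$, $\pi(Z)=\pi(\Pi)$ and $H(Z)\ge H(\Pi)=\dim P$ imply $Z=\Pi$. For small $\delta>0$, the matrix $X_*+\delta(Z-\Pi)\ge\delta Z$ solves (1), so the range of $Z$ lies in $P$. Since $\lambda-\lambda\ln\lambda\le1$, with equality only at $\lambda=1$, it follows that $Z=\Pi$.

Replacing $X>0$ by the element of $\mathcal E$ with the same image under $\pi$ does not decrease $H$. Hence
$$\pi(W_\varepsilon\cap\mathcal E)=\pi(W_\varepsilon\cap\{X>0\}),$$
which is convex. So the open set $\mathcal U_\varepsilon=\{A\in L:e^A\in W_\varepsilon\}$ is connected.

*Step 4.* Suppose that $[K]$ is disconnected. Cover it by open sets $O_1,O_2$ with disjoint closures, both meeting $[K]$. By Steps 2 and 3, for small $\varepsilon$ we have $[\psi(e^A)]\in O_1\cup O_2$ whenever $A\in\mathcal U_\varepsilon$ and $\psi(e^A)\ne0$. Both sets are reached, since for small $T\in K$ the matrix $E_P(T)$ lies in $W_\varepsilon\cap\overline{\mathcal E}$ and $\psi(E_P(T))=T$.

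Join a point reaching $O_1$ to a point reaching $O_2$ by a polygonal line in $\mathcal U_\varepsilon$. By analyticity, its vertices can be chosen where $\psi(e^A)\ne0$. On each edge, $\psi(e^A)$ is then a nonzero analytic function of one variable, so $[\psi(e^A)]$ extends continuously across its zeros. We obtain a path in $\overline O_1\cup\overline O_2$ meeting both sets, which is impossible. ∎

**8 Lemma** *For every $Y\in\Phi$ with $Y\ne X_*$ there is a $T\in K$ such that $\operatorname{tr}(T(Y-X_*))>0$.*

*Proof* Since $Y-X_*$ is orthogonal to $L_P$, it is enough to find such an operator in $L_P+K$. If $Y\in F$, take $\ln Y-\ln X_*$, computed on $P$. The inequality then follows from the strict convexity of $\operatorname{tr}e^A$.

Otherwise $r=\operatorname{rank}Y<\dim P$. Write $Y=\lim e^{A^\nu}$ with $A^\nu\in L$, and let $\lambda_{1\nu}\ge\dots\ge\lambda_{l\nu}$ be the eigenvalues of $A^\nu$. They are bounded for $i\le r$ and tend to $-\infty$ for $i>r$. Along a subsequence, corresponding orthonormal eigenvectors converge to a basis $v_1,\dots,v_l$.

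Let $j$ be the largest index such that $v_j$ is not orthogonal to $P$. Then $j>r$. Along a further subsequence,
$$\lambda_{i\nu}/|\lambda_{j\nu}|\to\mu_i\in[-\infty,0],$$
with $\mu_i=0$ for $i\le r$ and $\mu_j=-1$. Thus $\exp(A^\nu/|\lambda_{j\nu}|)$ tends to $E_Q(S)$, where $Q$ is spanned by the $v_i$ with $\mu_i>-\infty$, and $Sv_i=\mu_iv_i$. We have $Q\supset P$, so $S_P\in L_P+K$ by Lemma 5. Also $S_P\le0$ and $S_P\ne0$. Hence $\operatorname{tr}(S_PX_*)<0=\operatorname{tr}(S_PY)$. ∎

*Proof of Theorem 1* For $\varepsilon>0$, the set $\{X\in\mathcal E:|\pi(X)-b|<\varepsilon\}$ is bounded and homeomorphic to a nonempty convex set. The closures of these sets decrease to $\Phi$. So $\Phi$ is nonempty, compact and connected.

The real field with the exponential function is o-minimal [15]. By the spectral theorem, $\mathcal E$, $\Phi$, $K$ and the operation $\star$ are definable in it. We use three properties of definable sets [4, Chapters 4 and 8]. Compact ones are definably homeomorphic to polyhedra, definable injections preserve dimension, and $\dim(\overline S\setminus S)<\dim S$ for nonempty $S$. In particular, $\Phi$ is homeomorphic to a polyhedron.

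Suppose that $\Phi$ is not a point. Then $b\notin\Omega$, so $\Phi$ is disjoint from $\mathcal E$. Let $B_0\in L$ be positive definite. The map
$$\Phi\times\mathbb R\to\overline{\mathcal E}\setminus\mathcal E,\qquad (X,t)\mapsto X\star tB_0$$
is injective. Indeed, $\operatorname{tr}(B_0X)$ is constant on $\Phi$, whereas $\operatorname{tr}(B_0(X\star tB_0))$ increases strictly with $t$, being the derivative of a strictly convex function. So $X\star tB_0\in\Phi$ only for $t=0$. Therefore $\dim\Phi+1\le n-1$.

Finally, let $\dim\Phi=1$. By Lemmas 6 and 8, $K$ is a nonzero definable cone of dimension one, hence a finite union of half-lines. By Lemma 7, it is a half-line or a line.

If $K$ is a half-line, then $X_*$ is an end point of the graph $\Phi$, and the edge ending there is a bridge. If $K=\mathbb RT$, then $X_*$ has a neighbourhood homeomorphic to $\mathbb R$. By Lemma 8, the function $Y\mapsto\operatorname{tr}(T(Y-X_*))$ vanishes on $\Phi$ only at $X_*$. By the first part of the proof of that lemma, it has opposite signs at the points of $F$ corresponding to $T$ and $-T$. So $X_*$ disconnects $\Phi$, and there is a bridge. ∎

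We turn to the constructions, starting with an observation that will be used twice. Suppose that $A^\nu$ are selfadjoint and $e^{A^\nu}$ tends to a singular matrix $X$. Then $\|A^\nu\|\to\infty$, while $A^\nu$ is bounded above and $A^\nu e^{A^\nu}$ is bounded. Hence
$$A\le0\ \text{ and }\ AX=0\quad\text{for every limit point $A$ of }A^\nu/\|A^\nu\|.\tag{4}$$

**9 Lemma** *Let $G(y)$ be a real $N\times m$ matrix and $J(y)$ a real symmetric $N\times N$ matrix, both linear in $y\in\mathbb R^k$, with $y\mapsto G(y)$ injective. Let $L$ consist of the matrices*
$$A(a,t,y)=\begin{pmatrix}aI_m&G(y)^{\mathsf T}\\ G(y)&J(y)-tI_N\end{pmatrix},$$
*and let (1) be the requirement that $\operatorname{tr}(A(a,t,y)X)=a$ for all $a,t,y$. This is an admissible system of $k+2$ equations with $I\in L$. Set*
$$S(y)=G(y)^{\mathsf T}(I-J(y))^{-1}G(y).$$
*Then $\Phi$ consists of the matrices $Y\oplus0$, where $Y$ is a limit of $e^{t_\nu S(y_\nu)}/\operatorname{tr}e^{t_\nu S(y_\nu)}$ with $t_\nu\to+\infty$ and $y_\nu\to0$.*

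*Proof* The nonnegative solutions are the matrices $Y\oplus0$ with $Y\ge0$ and $\operatorname{tr}Y=1$. For $t>0$ and small $y$, put $M=-A(a,t,ty)$. Its Schur complement is $\Sigma=-aI-tS(y)$. So $M>0$ if and only if $\Sigma>0$, and in that case
$$M^{-1}=W\Sigma^{-1}W^{\mathsf T}+\big(0\oplus t^{-1}(I-J(y))^{-1}\big),\qquad W=\begin{pmatrix}I\\(I-J(y))^{-1}G(y)\end{pmatrix}.\tag{5}$$

Let $e^{A^\nu}\to Y\oplus0\in\Phi$. By (4), a limit point $A(a,t,y)$ of $A^\nu/\|A^\nu\|$ is nonpositive and has $a=0$. This forces $G(y)=0$, so $y=0$ and $t>0$. Hence for large $\nu$ we can write
$$M_\nu:=I-A^\nu=-A(a_\nu,t_\nu,t_\nu y_\nu),\qquad t_\nu\to\infty,\quad y_\nu\to0 .$$
Eventually $M_\nu>0$, and $M_\nu^{-1}=R_1(e^{A^\nu})\to R_1(Y)\oplus0$. The upper left block of (5) gives $\Sigma_\nu^{-1}\to R_1(Y)$, that is, $e^{1+a_\nu}e^{t_\nu S(y_\nu)}\to Y$. Since $\operatorname{tr}Y=1$, the matrix $Y$ has the stated form.

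Conversely, given $t_\nu$, $y_\nu$ and $Y$, choose $a_\nu$ so that $\operatorname{tr}e^{I-\Sigma_\nu}=1$. Then $\Sigma_\nu\ge I$ and $\Sigma_\nu^{-1}\to R_1(Y)$. By (5), $M_\nu^{-1}\to R_1(Y)\oplus0$. So $e^{I-M_\nu}\in\mathcal E$ tends to $Y\oplus0$. ∎

For $w\in\mathbb R^m$, let $\sigma(w)$ be the probability vector proportional to $(e^{w_i})_{i=1}^m$. For a rational map $h$ from $\mathbb R^k$ to $\mathbb R^m$, let $\Lambda(h)$ be the set of limits of
$$\sigma(\tau_\nu h(y_\nu)),\qquad \tau_\nu\ge0,\quad y_\nu\to0,$$
with $y_\nu$ in the domain of $h$. This set is closed. By continuity, it does not change if the $y_\nu$ are restricted to a dense subset of the domain. Hence $\Lambda(g^2h)=\Lambda(h)$ for every nonzero polynomial $g$.

**10 Proposition** *For every rational map $h$ in $k\geq1$ variables there is a real admissible system of $k+2$ equations, with $I\in L$, such that $\Phi=\{\operatorname{diag}(p)\oplus0:p\in\Lambda(h)\}$.*

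*Proof* Multiplying by a square, we may assume that $h$ is polynomial and that all its monomials have degree between $2$ and $d+2$, for some $d\ge1$.

Let $\mathcal R$ be the class of functions $g(y)^{\mathsf T}D(y)^{-1}g(y)$, where $g$ is a vector linear in $y$, and $D$ is a real symmetric matrix, of any size, affine in $y$ with $D(0)>0$. By a congruence one can always take $D(0)=I$. Direct sums show that $\mathcal R$ is closed under addition.

Take an orthonormal basis $(e_w)$ indexed by the words $w$ of length at most $d$ in the letters $0,1,\dots,k$. Put $y_0=1/4$, and let $y^w$ be the product of the $y_i$ over the letters of $w$. Let $D(y)$ have $1$ on the diagonal, $-y_i$ in the positions $(w,wi)$ and $(wi,w)$, and $0$ elsewhere. Each row of $D(0)$ has at most two nonzero off-diagonal entries, so $D(0)\ge\frac12I$.

The vectors $v_j=\sum_{|w|=j}y^we_w$ satisfy
$$D(y)v_j=v_j-v_{j+1}-\Big(\sum_{i=0}^ky_i^2\Big)v_{j-1},\qquad v_{-1}=v_{d+1}=0 .$$
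Let $1/\kappa(y)$ be the determinant of $D(y)$ on their span. Then $\kappa(0)>0$. By Cramer's rule, the coefficient of $v_d$ in $D(y)^{-1}v_0$ is $\kappa(y)$. Thus
$$e_w^{\mathsf T}D(y)^{-1}e_\emptyset=\kappa(y)\,y^w\qquad(|w|=d).$$
The two functions in $\mathcal R$ given by $g=y_ie_\emptyset\pm cy_je_w$, where $1\le i,j\le k$ and $c\in\mathbb R$, therefore differ by $4c\kappa\,y_iy_jy^w$. Every monomial of $h$ is a constant multiple of some $y_iy_jy^w$ with $|w|=d$. Hence each component satisfies $\kappa h_i=r_i-r_i'$ with $r_i,r_i'\in\mathcal R$.

The functions
$$s_i=|y|^2+r_i+\sum_{j\ne i}r_j'$$
belong to $\mathcal R$, and $s_i-\kappa h_i$ does not depend on $i$. The direct sum of their representations gives $G$ and $J$ with $S=\operatorname{diag}(s_1,\dots,s_m)$. The summand $|y|^2$ makes $G$ injective.

By Lemma 9, $\Phi$ corresponds to the limits of $\sigma(\tau_\nu h(y_\nu))$ with $\tau_\nu=t_\nu\kappa(y_\nu)\to\infty$. Bounded sequences $\tau_\nu$ contribute only $\sigma(0)$ to $\Lambda(h)$, and this point is also obtained by taking $y_\nu=0$. ∎

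It remains to obtain a given polyhedron as $\Lambda(h)$. We first place it in a simplex of probability vectors.

Let $\Delta$ be a finite connected simplicial complex. Order its vertices so that each one except the first, denoted by $o$, has an earlier neighbour. Any vertex can serve as $o$. For a vertex $v$, let $\chi_v$ be the indicator vector of the set of vertices reachable from $v$ by increasing edge paths, including $v$ itself. Let $\bar v$ be the probability vector proportional to $\chi_v$. Note that $\chi_o=\mathbf 1$, and that $\chi_v\ge\chi_{v'}$ when $v<v'$ are neighbours.

The vectors $\bar v$ form a triangular system, so they are linearly independent. Hence $v\mapsto\bar v$ extends to a linear embedding of $\Delta$. We identify $\Delta$ and its subcomplexes with their images.

A *route* $\gamma$ is an increasing edge path $o=v_0<\dots<v_r$, where $v_r$ has no later neighbour, together with a *marked simplex* of $\Delta$ of the form $\{v_a,\dots,v_{a+d}\}$ with $d\ge1$. Let $|\gamma|$ be the union of the path and the marked simplex. Every simplex of positive dimension is marked in some route.

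For $0<s<1$ and $\zeta\in(0,\infty)^d$, set
$$h_\gamma(s,\zeta)=\sum_{j=1}^rg_j\chi_{v_j},\qquad 
g_j=\begin{cases}\dfrac{s^{a+1}\zeta_{j-a}}{\zeta_1+\dots+\zeta_d}+s^{a+d}&\text{if }a<j\le a+d,\\[2mm] s^j&\text{otherwise.}\end{cases}$$
Then $h_\gamma=O(s)$, uniformly in $\zeta$. If $\Delta$ is a single vertex, we use the *trivial route*. It has $r=d=0$ and $h_\gamma=0$, and both $|\gamma|$ and the marked simplex are that vertex.

**11 Lemma** *Let $\gamma$ be a nontrivial route, let $s_\nu\to0$, and let $w_\nu=h_\gamma(s_\nu,\zeta_\nu)+O(s_\nu^{r+1})$.*

*(i) For any $\tau_\nu\ge0$, every limit point of $\sigma(\tau_\nu w_\nu)$ lies in $|\gamma|$.*

*(ii) For each point $p$ in the relative interior of the marked simplex there are $c>0$ and $\zeta$, depending only on $\gamma$ and $p$, such that $\sigma(\tau_\nu w_\nu)\to p$ when $\zeta_\nu=\zeta$ and $\tau_\nu=cs_\nu^{-a-1}$.*

*Proof* Pass to a subsequence along which $\tau_\nu g_j\to t_j\in[0,\infty]$ for all $j$. The coordinate $v_r$ of $h_\gamma$ exceeds every other coordinate by at least $g_r\ge s^r$. So if $t_r=\infty$, the limit is $\bar v_r$.

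Otherwise $\tau_\nu=O(s_\nu^{-r})$, and the error term has no effect. Let $i$ be the largest index with $t_i=\infty$, or $i=0$ if there is none. The limit is supported where $\chi_{v_i}=1$, and there it is proportional to $\exp\sum_{j>i}t_j\chi_{v_j}$. That is, it is proportional to
$$\chi_{v_i}+\sum_{j>i}e^{t_{i+1}+\dots+t_{j-1}}(e^{t_j}-1)\chi_{v_j}.\tag{6}$$
If $a\le i<a+d$, then $t_{a+d}<\infty$ forces $t_j=0$ for $j>a+d$, and the limit lies in the marked simplex. For any other $i$, we have $g_j/g_{i+1}\to0$ for $j>i+1$, and the limit lies on the edge $[\bar v_i,\bar v_{i+1}]$. This proves (i).

In the situation of (ii) we have $i=a$. As $c$ and $\zeta$ vary, $(t_{a+1},\dots,t_{a+d})$ runs through $(0,\infty)^d$, and so do the corresponding coefficients in (6). ∎

*Proof of Theorem 2* Set $k=n-2\ge2$. By Proposition 10, it suffices to find a rational map $h$ in $k$ variables with $\Lambda(h)$ homeomorphic to $\Gamma$. For a point, take $h=0$. In the other cases we split $\Gamma$ into two complexes and a connecting piece. The map $h$ will display routes of the two complexes alternately, and each complex will change its route while the other one is displayed.

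*The construction.* Let $\Delta^+$ and $\Delta^-$ be connected complexes of dimension at most $k$, with disjoint vertex sets, ordered as above with first vertices $o^+$ and $o^-$. They lie in complementary faces of the simplex of probability vectors on the union of the vertex sets.

Let $\gamma_1,\dots,\gamma_M$ be routes, with $M$ even. We take $\gamma_j$ in $\Delta^+$ for odd $j$ and in $\Delta^-$ for even $j$, and we require the marked simplices to cover both complexes. Repetitions are allowed. Fix an integer $q$ larger than the lengths of all these routes. Signs $\epsilon_1,\dots,\epsilon_{M-1}\in\{1,-1\}$ will be chosen later.

For $y\in\mathbb R^k$ with nonzero coordinates, put
$$s=y_1^2,\qquad u=y_2^2,\qquad z_i=y_{i+2}^2/y_1^2\quad(1\le i\le k-2).$$
Let $u_j=s^{2qj}$ for $1\le j<M$, and let $u_0=\infty$ and $u_M=0$. Let $d_j$ be the dimension of the marked simplex of $\gamma_j$, and let $\zeta^j$ consist of the first $d_j$ entries of
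$$\big(1,\ z_1,\dots,z_{k-2},\ u/s^{(2j-1)q}\big).$$
Define
$$\omega_j=\frac1{(1+s^qu_j/u)(1+s^qu/u_{j-1})},\qquad f=\prod_{j=1}^{M-1}\Big(\frac{u-u_j}{u+u_j}\Big)^{\epsilon_j},$$
$$h^+=\sum_{j\text{ odd}}\omega_jh_{\gamma_j}(s,\zeta^j),\qquad h^-=\sum_{j\text{ even}}\omega_jh_{\gamma_j}(s,\zeta^j),\qquad h=(h^++f\mathbf 1)\oplus h^- .$$
This is a rational map of $y$, and $h^\pm=O(s)$ uniformly. For $u_j<u<u_{j-1}$, the sign of $f$ is $(-1)^{j-1}$.

On the larger interval $u_j/2\le u\le2u_{j-1}$ we have $\omega_j=1+O(s^q)$, and $\omega_i=O(s^q)$ whenever $|i-j|\ge2$. Therefore
$$h^\pm=h_{\gamma_j}(s,\zeta^j)+O(s^q)\qquad(u_j/2\le u\le2u_{j-1}),\tag{7}$$
where the sign is $+$ for odd $j$ and $-$ for even $j$.

*An upper bound for $\Lambda(h)$.* Write $Z*Z'$ for the union of the segments joining a point of $Z$ to a point of $Z'$. We claim that
$$\Lambda(h)\subset\Delta^+\cup\Delta^-\cup[\bar o^+,\bar o^-]\cup\bigcup_{\epsilon_i=1}|\gamma_i|*|\gamma_{i+1}|.\tag{8}$$
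Let $p=\lim\sigma(\tau h(y))$ along a sequence with $y\to0$. We omit the index and pass to subsequences freely.

Suppose first that $|f|$ stays away from $0$. We may assume that $u_j<u<u_{j-1}$ for a fixed $j$. If $\tau$ is bounded, then $\tau h^\pm\to0$ and $p\in[\bar o^+,\bar o^-]$. If $\tau\to\infty$, the term $f$ sends all the mass to the vertices of the complex containing $\gamma_j$. Then $p\in|\gamma_j|$ by (7) and Lemma 11(i).

Suppose next that $f\to0$. The factors of $f$ with exponent $-1$ have modulus at least $1$. So we may assume that $u/u_i\to1$ for some $i$ with $\epsilon_i=1$. Then (7) holds for both $j=i$ and $j=i+1$. Since $\sigma(\tau h)$ is a convex combination of $\sigma(\tau h^+)\oplus0$ and $0\oplus\sigma(\tau h^-)$, we get $p\in|\gamma_i|*|\gamma_{i+1}|$. This proves (8).

*A lower bound for $\Lambda(h)$.* Fix positive $z_1,\dots,z_{k-2},\xi$, put $u=\xi s^{(2j-1)q}$, and let $s\to0$. Then $y\to0$ and $f\to(-1)^{j-1}$. The vector $\zeta^j$ is constant, and it is arbitrary up to a positive factor, which does not affect $h_{\gamma_j}$. By (7) and Lemma 11(ii), the closed set $\Lambda(h)$ contains the marked simplex of $\gamma_j$. (For a trivial route, take any $\tau\to\infty$.) Taking instead $\tau$ constant and $j=1,2$ gives the interior of the segment $[\bar o^+,\bar o^-]$. Thus
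$$\Lambda(h)\supset\Delta^+\cup\Delta^-\cup[\bar o^+,\bar o^-].\tag{9}$$

*The case $\dim\Gamma=1$.* Remove the interior of a bridge. Let $\Delta^\pm$ be the two components, and let $o^\pm$ be the ends of the bridge. Take all $\epsilon_i=-1$. By (8) and (9), $\Lambda(h)$ is homeomorphic to $\Gamma$.

*The case $d=\dim\Gamma\ge2$.* Triangulate $\Gamma$, and subdivide one $d$-simplex by adding a vertex $w$ in its interior. Let $\eta$ be one of the new $d$-simplices. Let $\Delta^+$ be the subdivided complex with the interior of $\eta$ removed, and let $\Delta^-$ be a single vertex $o^-$. Since $d\ge2$, all the original edges remain in $\Delta^+$. We can therefore order its vertices so that the first one, $o^+$, is an original vertex of $\eta$, and the last one is $w$.

For each facet $\eta'$ of $\eta$, the vertices of $\eta'$ together with $o^+$ and $w$ form a route $\gamma$ with marked simplex $\eta'$ and $|\gamma|\subset\partial\eta$. Include these routes among the $\gamma_i$. Set $\epsilon_i=1$ for their indices, and $\epsilon_i=-1$ for all others. By (8) and (9),
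$$\Delta^+\subset\Lambda(h)\subset\Delta^+\cup(\bar o^-*\partial\eta).$$
The set on the right is homeomorphic to $\Gamma$, because the cone over $\partial\eta$ replaces $\eta$. It remains to show that this cone lies in $\Lambda(h)$.

Let $\epsilon_i=1$, and let $p$ be a relative interior point of the facet marked in $\gamma_i$. Since $d_i=d-1\le k-1$, the vector $\zeta^i$ does not involve $u$. Choose $z$ and $\tau$ as in Lemma 11(ii), and let $s\to0$. By (7), $\sigma(\tau h^+)\to p$ for any choice of $u=u(s)\in[u_i/2,2u_i]$.

On this interval $f$ is continuous, and its values at the two ends tend to $1/3$ and $-1/3$ in some order. So the mass that $\sigma(\tau h)$ gives to $o^-$ tends to $0$ at one end and to $1$ at the other. Given $\alpha\in(0,1)$, the intermediate value theorem lets us choose $u(s)$, for small $s$, so that this mass equals $\alpha$. Hence $(1-\alpha)p+\alpha\bar o^-\in\Lambda(h)$. Such points are dense in the cone, and $\Lambda(h)$ is closed. ∎

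*Proof of Theorem 3* We first describe $\Lambda(h)$, defined as before, when $h=(h_i)_{i\in S_0}$ is a real analytic germ in one variable at $0$.

Define index sets $S_0\supset S_1\supset\cdots$ as follows. If the germs $h_i$ with $i\in S_j$ coincide, stop. Otherwise, let $r_j$ be the lowest order at which their Taylor coefficients are not all equal. Let $c^j\in\mathbb R^{S_j}$ be the vector of these coefficients, and let $S_{j+1}$ be the set where $c^j$ is maximal. Note that $r_0<r_1<\cdots$.

Let $y\to0^+$, and pass to a subsequence along which every $\tau y^{r_j}$ converges in $[0,\infty]$. If $j$ is the first index with a finite limit $t$, then $\sigma(\tau h(y))$ tends to $\sigma(tc^j)$, extended by zero outside $S_j$. If there is no such index, it tends to the uniform vector on the last set. All these limits occur. The curve $\sigma(tc^j)$, $t\ge0$, is injective and runs from the uniform vector on $S_j$ towards that on $S_{j+1}$. So the limits for $y\to0^+$ form an arc or a point.

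For $y\to0^-$, apply the same description to $h(-y)$. The two arcs coincide until the first odd $r_j$. There they follow the opposite halves of the injective curve $\sigma(tc^j)$, $t\in\mathbb R$, and afterwards they have disjoint supports. Hence $\Lambda(h)$ is a point, an arc or a tripod. The maps
$$h=0,\qquad h=(0,y),\qquad h=(-y^2,\,y^3,\,-y^3)$$
give the three cases. By Proposition 10, they all occur as $\Phi$ with $n=3$ and $I\in L$.

Now consider any admissible system with $n=3$ and $I\in L$ for which $\Phi$ is not a point. All its nonnegative solutions are singular and nonzero. After rescaling $b$, they have trace $1$. The space $L'=\{A\in L:\operatorname{tr}(AX_*)=0\}$ has dimension two, and its nonpositive elements vanish on $P$. If these spanned $L'$, every matrix in $\mathcal E$ would be scalar on $P$, and $\Phi$ would be a point. So, by (4), they form a single half-line $\mathbb R_+C$. Complete $C$ to a basis $C,C'$ of $L'$.

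By (4) again, every $X\in\Phi$ is a limit of
$$e^{\tau(C+yC')}/\operatorname{tr}e^{\tau(C+yC')},\qquad \tau\to\infty,\quad y\to0 .$$
By Rellich's theorem [6, Chapter II, §6], $C+yC'$ has eigenvalues $h_i(y)$ and orthonormal eigenvectors $v_i(y)$ that are analytic in $y$. Let $S_0=\{i:h_i(0)=0\}$. This set is nonempty, and the other $h_i(0)$ are negative. Hence
$$X=\sum_{i\in S_0}p_i\,v_i(0)v_i(0)^*\quad\text{with}\quad p\in\Lambda\big((h_i)_{i\in S_0}\big).$$
Thus $\Phi$ is homeomorphic to a compact connected subset of a tripod. Such a set is a point, an arc or a tripod. ∎

**12 Remarks** (i) By Theorem 2, every finitely presented group is the fundamental group of $\Phi$ for some admissible system of four equations. By Theorems 1 and 2, the circle is the only compact connected triangulable manifold, with or without boundary, that occurs for no admissible system.

(ii) Along the particular perturbation $b+\frac1\nu\pi(I)$ used in [1, Theorem 3], the maximum entropy solutions tend to $X_*$, because their entropy is at least $H(X_*+\frac1\nu I)$. This is a case of the continuity on segments proved in [10]. The rest of $\Phi$ appears when nothing is known about the residual except that it is small.

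(iii) We have not tried to minimize the size $l$ in Theorem 2. For $n=3$ and $I\notin L$ we prove only the restrictions in Theorem 1. Systems whose span contains no positive definite matrix are not treated.

**13 Example** A sphere already occurs for $l=6$ and $n=4$. With $y\in\mathbb R^2$, let $L$ consist of the matrices
$$A(a,t,y)=\begin{pmatrix}a&2y^{\mathsf T}\\2y&-tI_2\end{pmatrix}\oplus\begin{pmatrix}aI_2&y\\y^{\mathsf T}&-t\end{pmatrix},$$
and impose $\operatorname{tr}(A(a,t,y)X)=a$. After a permutation of the coordinates, Lemma 9 applies with $J=0$ and $S(y)=4|y|^2\oplus yy^{\mathsf T}$. So, up to a zero block, $\Phi$ is the closure of the set of matrices
$$\frac{e^{4\tau}\oplus\exp(\tau vv^{\mathsf T})}{e^{4\tau}+e^\tau+1},\qquad \tau\ge0,\quad v\in\mathbb R^2,\quad |v|=1 .$$
For $\tau>0$, such a matrix determines both $\tau$ and the line $\mathbb Rv$. The circle of lines shrinks to $\frac13I_3$ as $\tau\to0$, and to $1\oplus0$ as $\tau\to\infty$. Hence $\Phi$ is homeomorphic to the two-dimensional sphere.
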